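# THE PRICE OF LINEAR PREDICTION FOR STABLE PROCESSES AND HEAVY-TAILED LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series with infinite variance may be forecast linearly, or by a nonlinear rule such as the conditional median. We determine how much the second choice can gain, measuring error in $L_\delta$ with $\delta$ below both 2 and the tail index $\alpha$. For every symmetric $\alpha$-stable process, the best linear predictor based on $p$ observations is within an explicit factor, of order $p^{1/\alpha-1/2}$, of the best measurable one. The order is exact for every $0<\alpha<2$: there is a stationary, $p$-dependent stable series whose conditional median given $p$ lags beats, by a factor of this order, all linear predictors based on the entire past. For linear processes whose innovations have regularly varying tails and satisfy a Fisher information condition, we find the exact order of the largest possible gain, including its slowly varying part. Within that class the gain is bounded in $p$ if and only if the innovation variance is finite.

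**Keywords.** Conditional median, Fisher information, heavy tail, minimum dispersion predictor, moving average, nonlinear prediction, Poisson process, regular variation, stable distribution.

**Short title.** The price of linear prediction

## 1 Introduction

A forecaster faced with a heavy-tailed series has to decide whether a linear rule is good enough. Hall, Peng and Yao (2002) treated both sides of this decision. They showed that for causal, invertible ARMA processes with symmetric stable innovations, the conditional median given the whole past is the linear predictor of minimum dispersion. For other series they proposed estimating the conditional median nonparametrically from a small number $p$ of lags. Nonparametric estimation is expensive, so one would like to know how much accuracy it can buy. For Gaussian series the answer is none. We answer the question for stable series, and for linear processes with smooth, regularly varying innovations.

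A clue lies in another part of the same paper. For tail index $1<\alpha<2$, and with about $k$ observations in the smoothing window, the stochastic error of local least squares exceeds that of local least absolute deviations by the factor $k^{1/\alpha-1/2}$, apart from a slowly varying term. That is a comparison of two particular methods under independent errors. We show that its exponent is universal.

Specifically, let a target and $p$ observations be jointly symmetric $\alpha$-stable, with any dependence at all, and measure error in $L_\delta$, where $\delta<\alpha<2$. Then no function of the observations improves on the best linear one by more than an explicit factor of order $p^{1/\alpha-1/2}$. The factor tends to 1 as $\alpha\to2$. When $\alpha=1.9$ and $p=20$, for example, no method can reduce the mean absolute error of the best linear forecast by as much as 16%. Conversely, for each $p$ there is a stationary, $p$-dependent series for which the conditional median achieves a gain of this order, however many lags the linear forecaster is allowed. See section 2.

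In section 3 we treat linear processes whose innovations have regularly varying tails and satisfy a Fisher information condition. If $a_m$ is the norming constant for a sum of $m$ innovations, the largest possible gain from $p$ lags has the exact order $p^{-1/2}\sup_m a_{mp}/a_m$. Symmetry, causality and invertibility are not required. It follows that the order $p^{1/\alpha-1/2}$ also bounds the gain for skewed stable processes.

The closest earlier result is that of Kanter (1979), who showed that for moving averages the mean-square improvement available from nonlinear prediction is bounded by a constant depending only on the innovation law; see also Shepp, Slepian and Wyner (1980). That bound says nothing when the variance is infinite. Linear prediction under infinite variance was developed by Cambanis and Soltani (1984) and Cline and Brockwell (1985), and pursued by Karcher, Shmileva and Spodarev (2013), Makogin and Spodarev (2022) and Chouity *et al.* (2026). Hardin, Samorodnitsky and Taqqu (1991), Cambanis and Wu (1992) and Fries (2018) studied the form of stable regressions and when they are linear. We know of no earlier bound on the ratio of the two prediction errors that holds for all stable vectors.

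Our proofs borrow several ideas. The conditionally Gaussian representation of stable laws is classical; see LePage, Woodroofe and Zinn (1981) and Samorodnitsky and Taqqu (1994). The identity (A.1) below may be viewed as a random counterpart of the change of density of Lewis (1978), which produces the same exponent in the geometry of Banach spaces. Related random embeddings are discussed by Wang and Woodruff (2018). Leave-one-out identities for leverages are standard (e.g. Mourtada, 2022). The use of the chain rule for relative entropy to construct a predictor goes back to Barron (1987) and Yang and Barron (1999), and our volume argument is in the spirit of Szarek (1978).

## 2 Definitions and stable models

### 2.1 Linear and nonlinear prediction errors

Let $Y$ be a real random variable and $X$ a random $p$-vector, with $p\ge1$. Put $\|Z\|_\delta=(E|Z|^\delta)^{1/\delta}$, and define

$$\mathcal L_\delta(Y|X)=\inf_{b_0,\,b}\|Y-b_0-b^TX\|_\delta\,,\qquad \mathcal N_\delta(Y|X)=\inf_g\|Y-g(X)\|_\delta\,,$$

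the second infimum being over all Borel functions. In $m$-step prediction, $Y=Y_{t+m}$ and $X=(Y_t,\ldots,Y_{t-p+1})$. We write $M(Y|X)$ for any measurable version of the conditional median. It attains $\mathcal N_1$ when $E|Y|<\infty$.

Throughout, $c$ and $C$ denote generic positive constants. They may depend on $\delta$, on $\alpha$ and on the innovation law, but never on $p$ or on the coefficients of a process.

### 2.2 A bound for all symmetric stable processes

A vector $Z=(Y,X)$, with coordinates indexed by $0,\ldots,p$, is symmetric $\alpha$-stable if

$$E\exp(ix^TZ)=\exp\Big\{-\int|x^Ts|^\alpha\,\mu(ds)\Big\}\tag{2.1}$$

for a finite measure $\mu$ on the unit sphere. The smallest scale parameter of a linear prediction error is then

$$d=\inf_{x:\,x_0=1}\Big\{\int|x^Ts|^\alpha\,\mu(ds)\Big\}^{1/\alpha}.$$

Define

$$\kappa_p=\{(p+1)^{2/\alpha}-p^{2/\alpha}\}^{1/2},\qquad K=\Gamma(1+\alpha/2)^{-1/\alpha}\Big\{\frac{\Gamma(1-\delta/\alpha)}{\Gamma(1-\delta/2)}\Big\}^{1/\delta}.$$

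**Theorem 1.** *Let $0<\delta<\alpha<2$, and let $(Y,X)$ be any symmetric $\alpha$-stable vector in $R^{1+p}$. Then*

$$\mathcal L_\delta(Y|X)\le K\kappa_p\,\mathcal N_\delta(Y|X)\,.\tag{2.2}$$

*Moreover, if $d>0$ then for every Borel function $g$ and every $t>0$,*

$$P\{|Y-g(X)|\le t\}\le(\kappa_p\,t/d)^{\min(\alpha,1)}.\tag{2.3}$$

Remark 1: *Size of the bound.* We have $\kappa_p\le(2/\alpha)^{1/2}(p+1)^{1/\alpha-1/2}$. For fixed $\delta$, therefore, $K\kappa_p\to1$ whenever $(2-\alpha)\log(p+1)\to0$. In this sense the optimality of linear prediction for Gaussian series survives a small change of index, uniformly over all dependence structures. For $\delta=1$, the factor $K\kappa_p$ is less than 1.19 when $(\alpha,p)=(1.9,20)$, and less than 2 when $(\alpha,p)=(1.5,1)$. Inequality (2.3) shows that the conclusion is not an artefact of the loss function, since errors much smaller than $d/\kappa_p$ are improbable for every predictor.

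Remark 2: *Smoothing with dependent errors.* Theorem 1 does not require stationarity, and it applies to estimation as well as prediction. Suppose we observe $V=Db+e\in R^k$, where $D$ is a fixed matrix of full column rank $r<k$ and $e$ is any symmetric $\alpha$-stable vector. Let $T$ be an estimator of $b_1$ that is equivariant, in that $T(V+Db')=T(V)+b_1'$. Its error is the least-squares error plus a function of $k-r$ linear contrasts of $e$, and linear equivariant estimators correspond to linear functions. Hence $T$ improves on the best linear equivariant estimator by at most $K\kappa_{k-r}$. In this setting no dependence among the errors, and no equivariant method, can produce a larger exponent than the one Hall, Peng and Yao found for least absolute deviations.

### 2.3 A stationary series that attains the bound

**Theorem 2.** *Let $0<\delta<\alpha<2$, and let $W_t$ and $\eta_t$, for integers $t$, be independent symmetric $\alpha$-stable variables of unit scale. For every $p\ge1$ there are constants $\theta_0,\ldots,\theta_p$ such that the series*

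$$Y_t=W_t+\sum_{j=0}^p\theta_j\,\eta_{t-j}\tag{2.4}$$

*satisfies*

$$\|Y_0-M(Y_0|Y_{-1},\ldots,Y_{-p})\|_\delta\le C\,,\qquad \inf_{k\ge1}\mathcal L_\delta(Y_0|Y_{-1},\ldots,Y_{-k})\ge c\,p^{1/\alpha-1/2}.$$

Remark 3: *Nature of the example.* The series (2.4) is $p$-dependent, so it satisfies all the usual mixing conditions. Its coefficients are chosen at random, with size about $p^{-1/2}$. Informally, a large shock leaves a recognisable trace in the later observations. A nonlinear rule can find the shock and allow for it, whereas a linear rule must use the same weights wherever the shock occurs.

## 3 Linear processes with regularly varying innovations

Let $\varepsilon$ and $\varepsilon_j$, for integers $j$, be independent and identically distributed. Call $(Y,X)$ a *linear vector* if, on some probability space, it is the limit in $L_\delta$ of vectors distributed as finite sums $v+\sum_jv_j\varepsilon_j$, with nonrandom $v,v_j\in R^{1+p}$. Call $Y_t=\sum_{j=-\infty}^\infty c_j\varepsilon_{t-j}$ a *linear process* if the series converges in $L_\delta$. Any $p+1$ values of a linear process form a linear vector. Stationary ARMA processes are included, whether or not they are causal or invertible.

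We use the following conditions.

(C1) $P(|\varepsilon|>z)=z^{-\alpha}L(z)$, where $\alpha>0$ and $L$ is slowly varying at infinity. Also, $0<\delta<\alpha_*\equiv\min(\alpha,2)$.

(C2) $\varepsilon$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and
$$\int_{|y|>z}f'^2/f=O\{z^{-2}P(|\varepsilon|>z)\}\quad\text{as }z\to\infty\,.$$

Remark 4: *Smoothness condition.* Given finite Fisher information, (C2) holds if $f'(y)/f(y)=O(|y|^{-1})$, as it does for Student's distributions. It also holds for every stable law with $\alpha<2$. Indeed, the expansions in Zolotarev (1986, Chapter 2) show that $f'/f=O(|y|^{-1})$ in a heavy tail, and that $f'^2/f$ vanishes faster than any power in a light tail or at a finite endpoint. Some smoothness is indispensable. If $\varepsilon$ is integer-valued, then $X=\varepsilon_1+\sqrt2\,\varepsilon_2$ determines $Y=\varepsilon_1$ exactly, although not linearly.

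Put

$$\psi(q)=E\min\{1,(1+\varepsilon^2)q\}\,,\qquad a_m=\inf\{z\ge1:\psi(z^{-2})\le1/m\}\,.$$

Up to a bounded factor, $a_m$ is the usual norming constant for $\varepsilon_1+\cdots+\varepsilon_m$. Define

$$\Pi(p)=p^{-1/2}\sup_{m\ge1}\,(a_{mp}/a_m)\,.$$

**Theorem 3.** *(i) Under (C1) and (C2), every linear vector in $R^{1+p}$ satisfies*

$$\mathcal L_\delta(Y|X)\le C\,\Pi(p)\,\mathcal N_\delta(Y|X)\,.$$

*(ii) Under (C1), for every $p\ge1$ there is a moving average $Y_t=\sum_jc_j\varepsilon_{t-j}$ of finite order such that, with $X=(Y_{-1},\ldots,Y_{-p})$,*

$$\|Y_0-M(Y_0|X)\|_\delta\le C\,,\qquad\mathcal L_\delta(Y_0|X)\ge c\,\Pi(p)\,.$$

Let $\Lambda(p)$ be the smallest constant such that $\mathcal L_\delta\le\Lambda(p)\,\mathcal N_\delta$ for one-step prediction from $p$ lags, for all linear processes with the given innovations.

**Corollary 1.** *Under (C1) and (C2), $c\,\Pi(p)\le\Lambda(p)\le C\,\Pi(p)$. In particular, $\Lambda(p)$ is bounded if and only if $E\varepsilon^2<\infty$.*

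**Corollary 2.** *If $0<\delta<\alpha<2$, then every $\alpha$-stable vector in $R^{1+p}$, symmetric or not, satisfies $\mathcal L_\delta(Y|X)\le Cp^{1/\alpha-1/2}\mathcal N_\delta(Y|X)$, where $C$ depends only on $\alpha$ and $\delta$.*

Remark 5: *Size of $\Pi(p)$.* By Potter's bounds, $\Pi(p)=p^{1/\alpha_*-1/2+o(1)}$. If $\alpha<2$ and $L$ has a finite, positive limit, then $\Pi(p)$ is of exact order $p^{1/\alpha-1/2}$. Thus the price of linearity is of order $p^{1/2}$ for Cauchy innovations. For Student's distribution with two degrees of freedom, $a_m$ is of order $(m\log 2m)^{1/2}$, and the price is of order $(\log 2p)^{1/2}$.

Remark 6: *Scope.* These results compare optimal predictors when the law of the series is known. They limit what an estimated nonlinear predictor can achieve on independent test data, but they do not describe the cost of estimation. They do not cover nonlinear autoregressions, and we do not claim that the constants are optimal.

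## Appendix: *Proofs of Theorems*

Throughout, $n=p+1$.

### A.1 *Proof of Theorem 1*

If $d=0$ there is nothing to prove. Since $\kappa_p$ increases with $p$, we may delete any coordinate of $X$ that is a linear combination of the others. We may therefore assume that $\mu$ is not concentrated on a hyperplane through the origin.

Put $\gamma=\alpha/2$ and $\nu(dw)=\gamma\,\Gamma(1-\gamma)^{-1}w^{-1-\gamma}\,dw$ on $(0,\infty)$. For $q\ge0$,

$$\int(1-e^{-wq})\,\nu(dw)=q^\gamma,\qquad\int\frac{wq}{1+wq}\,\nu(dw)=\Gamma(1+\gamma)\,q^\gamma.$$

Let $\{(w_j,s_j)\}$ be a Poisson process with intensity $\nu\times\mu$, and put $\Sigma=\sum_jw_js_js_j^T$. The sum converges because $\gamma<1$. It is positive definite with probability 1, because there are infinitely many points and their directions are independent with law proportional to $\mu$. By the first integral, $E\exp(-x^T\Sigma x)$ equals the right-hand side of (2.1). Hence we may take $Z$ to be $N(0,2\Sigma)$ conditional on $\Sigma$.

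Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that, for nonnegative $h$,

$$E\sum_jh(w_j,s_j,\Sigma)=E\iint h(w,s,\Sigma+wss^T)\,\nu(dw)\,\mu(ds)\,.$$

Apply it to the identity $n={\rm tr}(\Sigma^{-1}\Sigma)=\sum_jw_js_j^T\Sigma^{-1}s_j$. With $q=s^T\Sigma^{-1}s$ we have $ws^T(\Sigma+wss^T)^{-1}s=wq/(1+wq)$, and so

$$\Gamma(1+\gamma)\,E\int(s^T\Sigma^{-1}s)^\gamma\,\mu(ds)=p+1\,.\tag{A.1}$$

Let $s_X$ and $\Sigma_X$ be the parts of $s$ and $\Sigma$ that correspond to $X$. The same argument gives

$$\Gamma(1+\gamma)\,E\int(s_X^T\Sigma_X^{-1}s_X)^\gamma\,\mu(ds)=p\,.\tag{A.2}$$

Let $\hat x$ minimise $x^T\Sigma x$ subject to $x_0=1$, and let $\sigma^2$ be the minimum. Block inversion shows that

$$s^T\Sigma^{-1}s=s_X^T\Sigma_X^{-1}s_X+(\hat x^Ts)^2/\sigma^2.$$

Since $\gamma<1$, the reverse Minkowski inequality $\|h_1+h_2\|_\gamma\ge\|h_1\|_\gamma+\|h_2\|_\gamma$ holds for nonnegative functions. Applying it under the measure $P\times\mu$, and using (A.1) and (A.2), we obtain

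$$\Big[\Gamma(1+\gamma)\,E\Big\{\sigma^{-\alpha}\int|\hat x^Ts|^\alpha\mu(ds)\Big\}\Big]^{1/\gamma}\le(p+1)^{1/\gamma}-p^{1/\gamma}=\kappa_p^2\,.$$

The inner integral is at least $d^\alpha$ for every value of $\hat x$. Therefore

$$E\sigma^{-\alpha}\le(\kappa_p/d)^\alpha/\Gamma(1+\gamma)\,.\tag{A.3}$$

Given $(\Sigma,X)$, the variable $Y$ is normal with variance $2\sigma^2$. Let $m_\delta$ be the absolute moment of order $\delta$ of $N(0,2)$. For any $g$, Jensen's inequality gives

$$E|Y-g(X)|^\delta\ge m_\delta\,E\sigma^\delta\ge m_\delta\,(E\sigma^{-\alpha})^{-\delta/\alpha}.$$

On the other hand, the formula for the moments of a symmetric stable law gives $\mathcal L_\delta^\delta=m_\delta\,d^\delta\,\Gamma(1-\delta/\alpha)/\Gamma(1-\delta/2)$. An intercept does not help here, since $x^TZ$ is a mixture of centred normals. Together with (A.3), these two facts prove (2.2).

Finally, the conditional probability that $|Y-g(X)|\le t$ is at most $\{t/(\sigma\sqrt\pi)\}^{\min(\alpha,1)}$. Take expectations, and use Jensen's inequality and (A.3). This proves (2.3), because convexity of $\log\Gamma$ gives $\Gamma(1+\gamma)^{-1/\alpha}\le\exp\{-\Gamma'(1)/2\}<\sqrt\pi$. ∎

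### A.2 *Weighted sums of innovations*

Assume (C1). The function $\psi$ is continuous, concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. Thus

$$a_1=1\,,\qquad\psi(a_m^{-2})=1/m\,,\qquad a_m^2\ge m\,.$$

By Karamata's theorem, $\psi$ is regularly varying at 0 with index $\alpha_*/2$. Hence $a_m$ is regularly varying with index $1/\alpha_*$, so that $\Pi(p)<\infty$ and $a_{2m}\le Ca_m$. Potter's bounds give, for each $\beta<\alpha_*$,

$$\psi(q/t^2)\le Ct^{-\beta}\psi(q)\,,\qquad0<q\le1\le t\,.\tag{A.4}$$

See Bingham, Goldie and Teugels (1987, Chapter 1) for these facts.

Let $\tilde\varepsilon_j=\varepsilon_j-\varepsilon_j'$, where $\{\varepsilon_j'\}$ is an independent copy of $\{\varepsilon_j\}$. Then

$$c\,\psi(q)\le E\min(1,\tilde\varepsilon_1^2q)\le C\,\psi(q)\,,\qquad0<q\le1\,.\tag{A.5}$$

The upper bound is immediate. For the lower bound, choose $b\ge1$ with $P(|\varepsilon|\le b)\ge1/2$, and note that $|\tilde\varepsilon_1|\ge|\varepsilon_1|/2$ when $|\varepsilon_1|>2b$ and $|\varepsilon_1'|\le b$. The contribution of $\{|\varepsilon|\le2b\}$ to $\psi(q)$ is at most $Cq$, while the middle term of (A.5) is at least $qE\min(1,\tilde\varepsilon_1^2)$.

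**Lemma 1.** *Assume (C1), and let $T=\sum_jy_j\varepsilon_j$ be a finite sum.*

*(a) If $0<\beta<\alpha_*$ and all $|y_j|\le1$, then $\inf_bE|T-b|^\beta\le C\{1+\sum_j\psi(y_j^2)\}$, where $C$ may depend on $\beta$.*

*(b) For any set $J$ of $k$ indices, $\inf_bE|T-b|^\delta\ge c\,a_k^\delta\,k^{-1}\sum_{j\in J}|y_j|^\delta$.*

*Proof.* Put $\tilde T=\sum_jy_j\tilde\varepsilon_j$.

(a) Choose $\beta'\in(\beta,\alpha_*)$. Truncation at $t\ge1$, Chebyshev's inequality, (A.4) and (A.5) give

$$P(|\tilde T|>t)\le\sum_jE\min(1,y_j^2\tilde\varepsilon_j^2/t^2)\le Ct^{-\beta'}\sum_j\psi(y_j^2)\,.$$

Integrate over $t$, and note that $\inf_bE|T-b|^\beta\le E|\tilde T|^\beta$.

(b) Put $V=\sum_{j\in J}\tilde\varepsilon_j^2$. By Khintchine's inequality, then concavity of $t^{\delta/2}$ with the weights $\tilde\varepsilon_j^2/V$, and then exchangeability,

$$4E|T-b|^\delta\ge E|\tilde T|^\delta\ge c\,E\Big(\sum_{j\in J}y_j^2\tilde\varepsilon_j^2\Big)^{\delta/2}\ge c\,E(V^{\delta/2})\,k^{-1}\sum_{j\in J}|y_j|^\delta.$$

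Now $V/a_k^2\ge\sum_{j\in J}\min(1,\tilde\varepsilon_j^2/a_k^2)$. By (A.5) the last sum has mean at least $c$, and its variance does not exceed its mean. The Paley–Zygmund inequality therefore gives $EV^{\delta/2}\ge c\,a_k^\delta$. ∎

### A.3 *Proof of Theorem 3(i)*

Step 1: *Latent scales.* Put $\lambda(y)=\log_2\max(1,|y|)$ and, for integers $k\ge0$,

$$\chi_k(y)=\cos[\pi\{\lambda(y)-k\}/2]\;I\{|\lambda(y)-k|\le1\}\,.$$

Then $\sum_k\chi_k^2=1$ and $|\chi_k'|\le C2^{-k}$. Given $\varepsilon$, let $S=2^k$ with probability $\chi_k(\varepsilon)^2$. Thus $S\ge1$ and $(1+\varepsilon^2)/8\le S^2\le4(1+\varepsilon^2)$.

Write $\pi_k=P(S=2^k)$. Regular variation implies that $\pi_k\ge c\,P(|\varepsilon|>2^{k-1})$ for large $k$. Given $S=2^k$, the square root of the density of $\varepsilon$ is $\phi_k=\chi_k(f/\pi_k)^{1/2}$. By (C2) this function is absolutely continuous, and

$$\int\phi_k'^2\le\frac2{\pi_k}\int\Big(\chi_k^2\,\frac{f'^2}{4f}+\chi_k'^2f\Big)\le C4^{-k}.$$

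The finitely many small $k$ with $\pi_k>0$ are absorbed into $C$. Consequently

$$\int\{\phi_k(y+t)-\phi_k(y)\}^2\,dy\le Ct^24^{-k}.\tag{A.6}$$

We also need the bound

$$E\{S^2q/(1+S^2q)^2\}\ge c\,\psi(q)\,,\qquad0<q\le1\,.\tag{A.7}$$

To prove it, put $\omega=(1+\varepsilon^2)q$. The left-hand side is at least $cE\{\omega I(\omega\le4)\}$, while $\psi(q)\le E\{\omega I(\omega\le4)\}+P(\omega>4)$. For small $q$, regular variation gives $P(\omega>4)\le CP(1<\omega\le4)$, and (A.7) follows. For other $q$ it follows by continuity and positivity.

Step 2: *Nonlinear predictors.* Suppose first that $(Y,X)=\sum_jv_j\varepsilon_j$ is a finite sum, of dimension at most $n$, with all $v_j\ne0$. An additive constant would affect neither error. Unless $\mathcal L_\delta=0$, we may delete redundant coordinates of $X$ and assume that the $v_j$ span the space.

Attach scales $S_j$ to the $\varepsilon_j$ independently, as in Step 1. Let $e_0$ be the coordinate vector of $Y$, and put

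$$\Sigma=\sum_jS_j^2v_jv_j^T\,,\qquad R=\Sigma^{-1},\qquad A=e_0^TRe_0\,.$$

Condition on all the $S_j$. The numbers $h_j=S_j^2v_j^TRe_0$ satisfy $\sum_jh_jv_j=e_0$ and $\sum_jh_j^2/S_j^2=A$. Replacing each $\varepsilon_j$ by $\varepsilon_j+th_j$ therefore adds $t$ to $Y$ and leaves $X$ unchanged. Squared Hellinger distance is subadditive over products, so by (A.6) this replacement changes the conditional law by at most $CtA^{1/2}$ in total variation.

Take $t=cA^{-1/2}$, with $c$ so small that this distance is at most $1/2$. The events $\{|Y-g(X)|<t/2\}$ and $\{|Y+t-g(X)|<t/2\}$ are disjoint, and their conditional probabilities differ by at most $1/2$. So the first has conditional probability at most $3/4$. Hence

$$\mathcal N_\delta^\delta\ge c\,EA^{-\delta/2}\ge c\,/EA^{\delta/2}.\tag{A.8}$$

Step 3: *Linear predictors.* Put $\rho_j=(e_0^TRv_j)^2/A$. Then $\sum_jS_j^2\rho_j=1$, and so $\rho_j\le1$. Let $\Sigma_j$, $R_j$ and $A_j$ be the values of $\Sigma$, $R$ and $A$ when $S_j$ is replaced by 1, and define

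$$q_j=v_j^TR_jv_j\,,\qquad r_j=(e_0^TR_jv_j)^2/A_j\,,\qquad D_j=1+(S_j^2-1)\,q_j\,.$$

The pair $(q_j,r_j)$ is independent of $S_j$. Also $0<q_j\le1$, because $\Sigma_j\succeq v_jv_j^T$.

We have $Rv_j=R_jv_j/D_j$. Moreover $\Sigma_j\preceq\Sigma\preceq D_j\Sigma_j$, so that $A_j/D_j\le A\le A_j$. It follows that

$$r_j/(1+S_j^2q_j)^2\le\rho_j\le r_j\,,\qquad v_j^TRv_j\ge q_j/(1+S_j^2q_j)^2.$$

Take expectations in the relations $\sum_jS_j^2v_j^TRv_j\le n$ and $\sum_jS_j^2\rho_j=1$, and apply (A.7) conditionally on $(q_j,r_j)$. This gives

$$\sum_jE\psi(q_j)\le Cn\,,\qquad\sum_jE\{\psi(q_j)\,r_j/q_j\}\le C\,.\tag{A.9}$$

Let $u=\sup_m(a_{mn}/a_m)$. Then $u^2\ge a_n^2\ge n$, and $u/\sqrt n\le C\,\Pi(p)$ because $n\le2p$. Given $q\in(0,1]$, let $m$ be the integer part of $1/\psi(q)$. Then $a_m\le q^{-1/2}$, whence $a_{mn}\le uq^{-1/2}$ and

$$\psi(q/u^2)\le1/(mn)\le2\psi(q)/n\,.$$

Concavity and monotonicity give $\psi(ty)\le(1+t)\psi(y)$ for all $t,y\ge0$. Taking $t=nr_j/q_j$ and $y=q_j/u^2$, we find that

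$$\psi(n\rho_j/u^2)\le\psi(nr_j/u^2)\le2\,(n^{-1}+r_j/q_j)\,\psi(q_j)\,.$$

So by (A.9), the variable $H=\sum_j\psi(n\rho_j/u^2)$ satisfies $EH\le C$.

Now fix a realisation of the scales, and regard $x=Re_0/A$ as a nonrandom vector. Since $x_0=1$, it defines a linear predictor. Under the unconditional law of the innovations, the error of this predictor is $u(nA)^{-1/2}\sum_jy_j\varepsilon_j$, where $y_j^2=n\rho_j/u^2\le1$. Lemma 1(a) shows that, for every realisation,

$$A^{\delta/2}\mathcal L_\delta^\delta\le C\,(u/\sqrt n)^\delta\,(1+H)\,.$$

Taking expectations and using (A.8), we obtain the result for finite sums.

Step 4: *Limits.* Let finite sums $(Y^{(k)},X^{(k)})$ converge to $(Y,X)$ in $L_\delta$. Delete redundant coordinates from $X$, and the same coordinates from each $X^{(k)}$, until the constant 1 and the remaining coordinates of $X$ are linearly independent.

Bounded continuous functions are dense in $L_\delta$ of the law of $X$, so $\limsup\mathcal N_\delta(Y^{(k)}|X^{(k)})\le\mathcal N_\delta(Y|X)$. By compactness, $\|b_0+b^TX^{(k)}\|_\delta$ is bounded away from zero, uniformly in unit vectors $(b_0,b)$ and large $k$. Nearly optimal linear coefficients therefore stay bounded. Passing to convergent subsequences gives $\liminf\mathcal L_\delta(Y^{(k)}|X^{(k)})\ge\mathcal L_\delta(Y|X)$. The inequality thus passes to the limit. ∎

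### A.4 *Proofs of Theorems 2 and 3(ii)*

The first of two lemmas shows that the conditional median predicts (2.4) well whenever $\sum\theta_j^2\le1$. The second chooses such coefficients so that every linear predictor does badly.

**Lemma 2.** *Let $0<\delta<\beta\le2$. Suppose that in (2.4) the variables $W_t$ and $\eta_t$ are all independent and distributed as $\xi$, where $E|\xi|^\beta\le B$, and that $\sum\theta_j^2\le1$. Then $\|Y_0-M(Y_0|Y_{-1},\ldots,Y_{-p})\|_\delta$ is bounded by a constant depending only on $\delta$, $\beta$ and $B$.*

*Proof.* Write $(Y_0,\ldots,Y_p)^T=\Theta\boldsymbol\xi$. Here $\boldsymbol\xi$ consists of at most $3n$ independent copies $\xi_i$ of $\xi$, and each row of $\Theta$ has squared length at most 2.

Fix $z\ge1$. Let $k_i$ be the integer nearest to $\xi_i/z$, and put $\bar\xi_i=E(\xi_i|k_i)$. The differences $\xi_i-\bar\xi_i$ are independent and centred, and

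$$E(\xi_i-\bar\xi_i)^2\le E(\xi_i-zk_i)^2\le E\min(\xi^2,z^2)\le Bz^{2-\beta}.$$

Also $|k_i|\le2|\xi_i|/z$, so that $E|k_i|^\beta\le Cz^{-\beta}$. The weights $w(0)=1-z^{-\beta}/2$ and $w(k)=z^{-\beta}/(8k^2)$, for $k\ne0$, sum to less than 1. Hence the entropy of $k_i$ is at most

$$-E\log w(k_i)\le C\Delta\,,\qquad\text{where }\Delta=z^{-\beta}\log(2z)\,.$$

Let $G$ be an independent standard normal $n$-vector, and let $Q$ be the law of $\Theta\bar{\boldsymbol\xi}+zG$. This is a countable mixture of normal laws, indexed by the values of $\mathbf k=(k_i)$, with weights $P(\mathbf k)$. Write KL for relative entropy. Retaining only the component that corresponds to a given $\boldsymbol\xi$, we have

$${\rm KL}\{N(\Theta\boldsymbol\xi,z^2I),Q\}\le-\log P(\mathbf k)+|\Theta(\boldsymbol\xi-\bar{\boldsymbol\xi})|^2/(2z^2)\,.$$

The expectation of the right-hand side is at most $Cn\Delta$.

Let $Q_t$ be the conditional law, under $Q$, of coordinate $t$ given the earlier coordinates, evaluated at $(Y_s+zG_s)_{0\le s<t}$. By the chain rule for relative entropy,

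$$\sum_{t=0}^pE\,{\rm KL}\{N(Y_t,z^2),Q_t\}\le Cn\Delta\,.$$

Choose $t$ for which the summand is at most $C\Delta$, and let $g$ be the median of $Q_t$. If $|Y_t-g|>z$, then a half-line with endpoint $g$ has probability $1/2$ under $Q_t$, and at least $\Phi(1)$ under $N(Y_t,z^2)$, where $\Phi$ is the standard normal distribution function. Pinsker's inequality then bounds the relative entropy below by $2\{\Phi(1)-1/2\}^2$. Hence $P(|Y_t-g|>z)\le C\Delta$.

By stationarity there is therefore a function $g_z$ of $X=(Y_{-1},\ldots,Y_{-p})$ and the independent vector $G$ such that $P(|Y_0-g_z|>z)\le C\Delta$. Whenever $P(|Y_0-g_z|>z\,|\,X,G)<1/2$, the interval $[g_z-z,g_z+z]$ contains $M(Y_0|X)$. By Markov's inequality,

$$P\{|Y_0-M(Y_0|X)|>2z\}\le3P(|Y_0-g_z|>z)\le Cz^{-\beta}\log(2z)\,.$$

This holds for all $z\ge1$. Since $\delta<\beta$, integration completes the proof. ∎

For $x,\theta\in R^n$, indexed by $0,\ldots,p$, put $(x*\theta)_t=\sum_{j=0}^tx_j\theta_{t-j}$ for $0\le t\le p$, and

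$$F_\theta(x)=\sum_{t=0}^p\big\{|x_t|^\delta+|(x*\theta)_t|^\delta\big\}\,.$$

**Lemma 3.** *Let $0<\delta<2$. For every $p\ge1$ there exists $\theta$, with $\sum\theta_j^2\le1$, such that $F_\theta(x)\ge c\,n^{1-\delta/2}$ whenever $x_0=1$.*

*Proof.* Let $r=\tau n^{-1/2}$, where $\tau>0$ will be chosen below. Let $v(\theta)$ be the $p$-dimensional volume of the set $\{x:x_0=1,\ F_\theta(x)\le6nr^\delta\}$. For $k=p$ or $k=n$, the set $\{y\in R^k:\sum|y_t|^\delta\le6nr^\delta\}$ has volume at most

$$e^{6n}\int_{R^k}\exp\Big(-\sum_t|y_t/r|^\delta\Big)\,dy\le(C_1r)^k,$$

where $C_1\ge1$ depends only on $\delta$.

Take $\theta$ uniformly distributed on $[-n^{-1/2},n^{-1/2}]^n$. When $x_0=1$, the map $\theta\mapsto x*\theta$ is triangular with determinant 1, so the density of $x*\theta$ is at most $n^{n/2}$. By Fubini's theorem,

$$Ev(\theta)\le(C_1r)^p\,(C_1\tau)^n.$$

With $\tau=1/(2C_1^2)$ this is less than $r^p$. Fix $\theta$ in the cube with $v(\theta)<r^p$.

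Suppose that $F_\theta(x)\le nr^\delta$ for some $x$ with $x_0=1$. Consider the ellipsoid

$$\mathcal E=\{h:h_0=0,\ |h|^2+|h*\theta|^2\le nr^2\}\,.$$

Its quadratic form on $R^p$ has trace at most $2p$, and hence determinant at most $2^p$. The unit ball of $R^p$ contains a cube of side $2p^{-1/2}$, so $\mathcal E$ has volume at least $r^p$. For $h\in\mathcal E$, Jensen's inequality gives $F_\theta(h)\le2nr^\delta$, and therefore

$$F_\theta(x+h)\le2F_\theta(x)+2F_\theta(h)\le6nr^\delta.$$

Thus $v(\theta)\ge r^p$, a contradiction. Hence $F_\theta(x)>\tau^\delta n^{1-\delta/2}$ whenever $x_0=1$. ∎

We now prove the two theorems. Assume (C1), take $\theta$ from Lemma 3, and fix $\beta\in(\delta,\alpha_*)$ and an integer $m\ge1$. In (2.4), let the $W_t$ and $\eta_t$ be independent copies of

$$\xi=(\varepsilon_1+\cdots+\varepsilon_m)/a_m-b_m\,.$$

Since $m\psi(a_m^{-2})=1$, Lemma 1(a) allows us to choose $b_m$ so that $E|\xi|^\beta\le C$, uniformly in $m$. By Lemma 2,

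$$\|Y_0-M(Y_0|Y_{-1},\ldots,Y_{-p})\|_\delta\le C\,.\tag{A.10}$$

The error of a linear predictor, based on any number of lags, is a constant plus $\sum_{j\ge0}x_jY_{-j}$, where $x_0=1$. For $0\le t\le p$, the coefficients of $W_{-t}$ and $\eta_{-t}$ in this sum are $x_t$ and $(x*\theta)_t$. They do not involve $x_j$ for $j>p$. Apply Lemma 1(b) to the $2nm$ innovations that make up these $2n$ variables, and then Lemma 3. For every $k$ we obtain

$$\mathcal L_\delta(Y_0|Y_{-1},\ldots,Y_{-k})\ge c\,\frac{a_{2nm}}{a_m}\,\inf_{x_0=1}\Big\{\frac{F_\theta(x)}{2n}\Big\}^{1/\delta}\ge c\,\frac{a_{mp}}{a_m\sqrt p}\,.\tag{A.11}$$

Neither (A.10) nor (A.11) is affected by the value of $b_m$.

For Theorem 2, take $\varepsilon$ symmetric stable and $m=1$, and note that $a_p\ge c\,p^{1/\alpha}$.

For Theorem 3(ii), choose $m$ so that $a_{mp}/(a_m\sqrt p)\ge\Pi(p)/2$. Define a scalar moving average by

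$$c_{(2p+1)i}=1/a_m\quad(0\le i<m)\,,\qquad c_{(2p+1)i+j}=\theta_j/a_m\quad(m\le i<2m,\ 0\le j\le p)\,,$$

all other coefficients being zero. In any $p+1$ consecutive values of this series, different values of $i$ involve disjoint sets of innovations. Up to an additive constant, these $p+1$ values therefore have the same joint law as $p+1$ consecutive values of (2.4). The result follows from (A.10), and from (A.11) with $k=p$. ∎

### A.5 *Proofs of the corollaries*

The bounds in Corollary 1 follow from Theorem 3. As $m\to\infty$,

$$a_m^2/m=E\min(a_m^2,1+\varepsilon^2)\uparrow1+E\varepsilon^2.$$

If the limit is finite, then $\Pi(p)^2\le1+E\varepsilon^2$ for all $p$. Otherwise $\Pi(p)\ge a_p/\sqrt p\to\infty$.

For Corollary 2, let $\varepsilon$ be $\alpha$-stable and totally skewed to the right. It satisfies (C1) and (C2), and $\Pi(p)\le Cp^{1/\alpha-1/2}$. A stable vector whose spectral measure has finite support is distributed as a finite sum $v+\sum_jv_j\varepsilon_j$ (Samorodnitsky and Taqqu, 1994, section 2.3).

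Approximate an arbitrary spectral measure weakly by measures with finite support. The corresponding vectors converge in law. Their coordinates are stable with bounded parameters, so their moments of a fixed order $\beta\in(\delta,\alpha)$ are bounded. By Skorokhod's representation and uniform integrability, they may be taken to converge in $L_\delta$. Every $\alpha$-stable vector is thus a linear vector, and Theorem 3(i) applies. ∎
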